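# ON $L_1$ AND POINTWISE CONSISTENCY OF A RECURSIVE KERNEL-TYPE DENSITY ESTIMATOR FOR STATIONARY PROCESSES: THE EXACT STRONG MIXING RATE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Recursive estimation; strong mixing; stationary Markov process; $L_1$-consistency; Grothendieck's theorem.

## Abstract

The Devroye–Györfi criterion for $L_1$ and almost everywhere consistency of Deheuvels' recursive density estimator is proved for every stationary process in $R^d$ that has a marginal density and whose strong mixing coefficients satisfy $\sum\alpha(n)/n<\infty$. The kernel is a bounded density with an integrable radial majorant, and the bandwidths are arbitrary. The mixing rate is best possible for this statement, even among Markov processes.

## 1. INTRODUCTION

A recursive density estimator can be updated as each observation arrives, which makes it a natural tool for time series. For independent observations, the consistency of the recursive estimator of Deheuvels (1974) is completely understood. Devroye and Györfi (1985, p. 194) showed that its weak and strong consistency, in $L_1$ and at almost every point, are all equivalent to one condition on the bandwidths $h_n$. When $h_n\to0$, that condition is $\sum h_n^d=\infty$.

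Mishra and Prakasa Rao (1995) carried the equivalence over to real stationary Markov processes satisfying the $G_2$-condition of Rosenblatt (1970). Such processes mix exponentially fast. They also assumed that $h_n\downarrow0$ and $\sum_{i\le n}h_i\simeq n^r$ with $3/4<r<1$, in which case the Devroye–Györfi condition holds automatically.

Sufficient conditions for strong consistency of recursive estimators under dependence are given in Masry and Györfi (1987), Tran (1989) and Györfi and Masry (1990). Finer limit theorems are in Huang, Chen and Wu (2014). For the nonrecursive estimator, the integrated variance has the same order as under independence when $\sum\alpha(n)<\infty$ (Rio (2017), Chapter 1), and Hang et al. (2018) proved $L_1$-consistency for geometrically mixing dynamical systems. For the uniform kernel, pointwise strong consistency is a strong Borel–Cantelli property. The criterion of Dedecker, Merlevède and Rio (2019, Corollary 3.1) for this property applies to arbitrary sets. When $\alpha(n)=O(n^{-a})$, however, it requires the expected number of visits up to time $n$ to grow faster than $n^{1/(a+1)}$. We know of no earlier result that covers all the bandwidths of the independent case under a strong mixing rate alone.

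We prove the full equivalence in every dimension, assuming only stationarity, a marginal density and $\sum\alpha(n)/n<\infty$. The kernel condition is that of the independent case. The Markov property, joint densities, and monotonicity or growth conditions on the bandwidths are not needed. For example, one may have $\alpha(n)=O((\log n)^{-1-\delta})$ together with $h_n^d\sim1/(n\log n)$. We also show that the mixing rate cannot be improved. The series $\sum\alpha(n)/n$ is familiar from the strong law for bounded variables normalized by $n$ (Berbee (1987), Rio (1995)). Here the normalizing sequence may diverge arbitrarily slowly.

The proof follows an entropy functional of the kernel sums along a binary tree, and it borrows several devices. Doubling of blocks is standard for $\rho$-mixing (Ibragimov (1975)). Cantor-type blocks were used by Merlevède, Peligrad and Rio (2009). Inequality (3.5) below is modelled on the good-$\lambda$ inequalities of Burkholder and Gundy (1970). Our covariance inequality is a consequence of Grothendieck's theorem. It is related to the Hilbert space inequality of Dehling and Philipp (1982) and to Bradley's (1990) description of strong mixing as $\rho$-mixing off small sets.

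## 2. PRELIMINARIES

Let $\{X_n\}$ be a strictly stationary process in $R^d$ with marginal density $f$. We may take it to be indexed by all the integers. Given a probability density $K$ and numbers $h_i>0$, Deheuvels' estimator is

$$f_n(x)=\frac1{g(n)}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_i}\Big),\qquad g(n)=\sum_{i=1}^nh_i^d. \tag{2.1}$$

**Definition 2.1.** For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The strong mixing coefficient $\alpha(n)$ is its value for $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge n)$. The maximal correlation of these two $\sigma$-fields is denoted by $\rho(n)$.

Our dependence assumption is

$$\sum_{n\ge1}\frac{\alpha(n)}n<\infty,\qquad\text{equivalently}\qquad\sum_{j\ge0}\alpha(2^j)<\infty. \tag{2.2}$$

We always have $\alpha(n)\le\rho(n)$. For a Markov process, the $G_2$-condition says that $\rho(m)<1$ for some $m$. Then $\rho(n)$ decays exponentially, so (2.2) holds.

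We use the following known results.

(I) If $\xi,\eta$ are bounded and measurable with respect to $\mathcal A,\mathcal B$ respectively, then $|\mathrm{cov}(\xi,\eta)|\le4\alpha(\mathcal A,\mathcal B)\|\xi\|_\infty\|\eta\|_\infty$ (see Rio (2017), Chapter 1).

(II) *Grothendieck's theorem* (Pisier (2012), Theorem 2.1). Let $S,T$ be compact and let $\varphi$ be a bounded real bilinear form on $C(S)\times C(T)$. There are probability measures $\mu,\mu'$ on $S,T$ such that $|\varphi(u,v)|\le2\|\varphi\|\,\|u\|_{L_2(\mu)}\|v\|_{L_2(\mu')}$ for all $u,v$.

(III) Put $K_h(x)=h^{-d}K(x/h)$. If $K$ satisfies (3.0) below, then for almost all $x$ we have $\sup_hK_h*f(x)<\infty$ and $K_h*f(x)\to f(x)$ as $h\to0$ (Stein (1970), Chapter III, Theorem 2).

(IV) Let $\xi,\eta$ be square integrable functions of a Poisson process with $\sigma$-finite intensity $\mu$. Then
$$\mathrm{cov}(\xi,\eta)=\sum_{k\ge1}\frac1{k!}\langle T_k\xi,T_k\eta\rangle_{L_2(\mu^k)},$$
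where $T_k\xi(z_1,\dots,z_k)$ is the expected iterated difference of $\xi$ under addition of the points $z_1,\dots,z_k$ (Last and Penrose (2011), Theorem 1.1).

## 3. MAIN RESULT

**Theorem 3.1 :** *Let $\{X_n\}$ be strictly stationary with marginal density $f$, and assume (2.2). Let $K$ be a bounded density with*

$$\int_{R^d}\gamma(|x|)\,dx<\infty,\qquad\gamma(u)=\sup_{|x|\ge u}K(x). \tag{3.0}$$

*For every sequence $h_n>0$, these five properties are equivalent:*

(A) *for almost all $x$, $f_n(x)\to f(x)$ almost surely;*

(B) *for almost all $x$, $f_n(x)\to f(x)$ in probability;*

(C) *$g(n)^{-1}\sum_{i=1}^nh_i^d\,\mathbf 1(h_i>\varepsilon)\to0$ for every $\varepsilon>0$;*

(D) *$\int|f_n-f|\to0$ almost surely;*

(E) *$\int|f_n-f|\to0$ in probability.*

*Properties (C), (D) and (E) remain equivalent when $K$ is an arbitrary density.*

Condition (C) does not involve the process. Hence weak consistency for one process of this class gives strong consistency for all of them. Taking $\varepsilon<h_1$ shows that (C) implies $g(n)\to\infty$.

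**Theorem 3.2 :** *Let $a_n>0$ be nonincreasing with $\sum a_n/n=\infty$, and let $K$ be any density.*

(i) *There are a stationary Markov process, with uniform marginal on $[0,1]^d$ and $\alpha(n)\le a_n$ for all $n$, and bandwidths $h_n\to0$ satisfying (C), for which (A) and (D) fail.*

(ii) *Suppose also that $n^{1/4}a_n$ is nondecreasing. There are a stationary process, with uniform marginal on $[0,1]^d$ and $\alpha(n)\le\rho(n)=O(a_n)$, and nonincreasing bandwidths $h_n\to0$ satisfying (C), for which (A), (B), (D) and (E) all fail.*

Thus a nonincreasing bound $\alpha(n)\le a_n$ guarantees the conclusion of Theorem 3.1 if and only if $\sum a_n/n<\infty$. We do not decide whether (2.2) can be weakened when the process is Markov and the bandwidths are also monotone.

Five lemmas precede the proofs. The point of the first is that its weights do not depend on $u$ and $v$.

**Lemma 3.1 :** *Let $U,V$ be random vectors with $\alpha(\sigma(U),\sigma(V))\le a$. There are Borel functions $r,r'\ge0$ with $Er(U)\le8a$ and $Er'(V)\le8a$ such that, for all bounded Borel $u,v$,*

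$$2|\mathrm{cov}(u(U),v(V))|\le E[r(U)u^2(U)]+E[r'(V)v^2(V)].$$

**Proof :** Regard $U$ and $V$ as taking values in one-point compactifications. By (I) and (II), there are probability measures $\mu,\mu'$ such that

$$2|\mathrm{cov}(u(U),v(V))|\le8a\Big(\int u^2d\mu+\int v^2d\mu'\Big)$$

for continuous $u,v$. Let $P_U,P_V$ be the laws of $U,V$. Approximation in $L_2(\mu+P_U)$ and $L_2(\mu'+P_V)$ extends the inequality to bounded Borel functions. The left side does not change if $u$ is set to zero on a $P_U$-null set carrying the singular part of $\mu$, and likewise for $v$. So we may take $r,r'$ to be $8a$ times the densities of the absolutely continuous parts. ∎

For $M>0$ and $u\ge0$, define the increasing functions

$$\Phi_M(u)=u\log(1+u/M),\qquad\psi_M(u)=u/\sqrt{M+u}.$$

The function $\psi_M^2$ is 1-Lipschitz, and $(u-M)_+\le\psi_M^2(u)\le u$.

**Lemma 3.2 :** *For $u,v\ge0$,*

(a) $\Phi_M(u+v)\le\Phi_M(u)+\Phi_M(v)+2\psi_M(u)\psi_M(v)$;

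(b) $\psi_{M^2}^2(u)\log M\le\Phi_M(u)$ *if $M>1$;*

(c) $\Phi_{3M/2}(u)\le\Phi_M(u)-\frac13\psi^2_{3M/2}(u)$.

**Proof :** We have
$$\Phi_M(u+v)-\Phi_M(u)-\Phi_M(v)=u\log\Big(1+\frac v{M+u}\Big)+v\log\Big(1+\frac u{M+v}\Big).$$
Since $\log(1+y)\le y/\sqrt{1+y}$, each term is at most $\psi_M(u)\psi_M(v)$. This is (a). Concavity gives $\log(1+u/M)\ge\min(1,u/M^2)\log(1+M)$, which implies (b). Finally, with $y=u/(3M/2+u)\le1$, we have $\Phi_M(u)-\Phi_{3M/2}(u)=u\log(1+y/2)\ge uy/3$. ∎

In the next three lemmas, assume (2.2) and fix a Borel set $B\subset R^d$ of Lebesgue measure at most one. For a random function $\xi$ on $B$, write
$$E_B\xi=E\int_B\xi(x)\,dx.$$
The symbols $E$, var and cov refer to a fixed $x$. A family $Y_i(x)=y_i(x,X_i)$, with $y_i$ Borel, is called *admissible with weights* $w_i\in[0,1]$ if, for all $x\in B$ and all outcomes,

$$0\le Y_i(x)\le1,\qquad EY_i(x)\le w_i,\qquad\int_BY_i(z)\,dz\le w_i. \tag{3.1}$$

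**Lemma 3.3 :** *Let $\tau(M)$ be the supremum of $E_B\psi_M^2(\sum_iY_i)$ over all finite admissible families with $\sum w_i\le1$. Put $\tau_J=\tau(2^J)$. Then $\sum_{J\ge1}\tau_J<\infty$.*

**Proof :** *Step 1: a tree with random weights.* Let $q_j=2^{\lfloor j/2\rfloor}$ and define sets of integers by
$$C_0=\{0\},\qquad C_{j+1}=C_j\cup(C_j+\max C_j+q_j).$$
Then $C_j$ has $2^j$ elements, and $\max C_j=\sum_{k<j}2^{j-1-k}q_k\le2^{j+1}$. A translate $I$ of $C_{j+1}$ consists of two translates $I',I''$ of $C_j$ at distance $q_j$, which we call its children. In this way each translate of $C_n$ is the root of a binary tree whose leaves are its points.

Apply Lemma 3.1 to the observations indexed by the two children of $C_{j+1}$, and let $r_j$ be the sum of the two functions obtained. For every translate $I$ of $C_j$, put $D_I=r_j((X_i)_{i\in I})$. By stationarity, $ED_I\le16\alpha(q_j)$. Also, for any siblings $I',I''$,

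$$2\,\mathrm{cov}(\xi',\xi'')\le E[D_{I'}\xi'^2]+E[D_{I''}\xi''^2] \tag{3.2}$$

whenever $\xi',\xi''$ are bounded functions of the observations indexed by $I',I''$ respectively.

For $i\in I$, let $\Lambda_i^I$ be the sum of the variables $D$ over the nodes on the path from $\{i\}$ to $I$, both ends included. It depends only on the observations indexed by $I$. Put
$$p_n(s)=2^{-n}\sum_{i\in C_n}P(\Lambda_i^{C_n}>s).$$
Stationarity gives $p_n\le p_{n+1}$, and $\int_0^\infty p_n(s)ds\le16\sum_{j\le n}\alpha(q_j)$. By (2.2), the nonincreasing function $p=\lim p_n$ therefore satisfies

$$\int_0^\infty p(s)\,ds<\infty. \tag{3.3}$$

*Step 2: an estimate on one tree.* Let $Z=\sum Y_i$ be as in the statement, with $Y_i=0$ and $w_i=0$ for indices outside the family. Choose $n$ so that the family is indexed within $2^n$ consecutive integers. Fix $M>1$, $s>0$, $x\in B$ and a root $T=t+C_n$. For the nodes $I$ of its tree, put

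$$N_I=\sum_{i\in I}Y_i\,\mathbf 1(\Lambda_i^I\le s),\qquad\text{and let}\qquad Z_t=\sum_{i\in T}Y_i.$$

Then $N_I\le Z$ and $N_I\le N_{I'}+N_{I''}$. Apply Lemma 3.2(a) at each internal node. Then use (3.2), together with $\psi_M(u)\le u/\sqrt M$ and $\Phi_M(Y_i)\le Y_i/M$. This gives

$$E\Phi_M(N_T)\le\frac{EZ_t}M+\frac2M\sum_{I\text{ internal}}EN_{I'}\,EN_{I''}+E\sum_ID_I\psi_M^2(N_I).$$

Two distinct leaves are separated at exactly one node. So the middle term is at most $(EZ_t)^2/M\le EZ_t/M$.

For the last term, note that $\psi_M^2(N_I)\le N_IZ/(M+Z)$. Moreover, since the $\Lambda_i^I$ are the partial sums of the $D_I$ along a path,
$$\sum_ID_IN_I=\sum_{i\in T}Y_i\sum_{I\ni i}D_I\mathbf 1(\Lambda_i^I\le s)\le sZ_t.$$

By (3.1), $E_B(Z_t-N_T)\le\sum_{i\in T}w_iP(\Lambda_i^T>s)$. We now integrate over $B$ and use Lemma 3.2(b) and the Lipschitz property of $\psi^2_{M^2}$ to obtain

$$E_B\psi_{M^2}^2(Z_t)\le\frac{2E_BZ_t}{M\log M}+\frac s{\log M}E_B\frac{Z_tZ}{M+Z}+\sum_{i\in T}w_iP(\Lambda_i^T>s). \tag{3.4}$$

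*Step 3: averaging over translates.* As $t$ runs through the integers, each index occupies each of the $2^n$ leaf positions once. Thus $2^{-n}\sum_tZ_t=Z$. By stationarity, the same averaging turns the last term of (3.4) into $p_n(s)\sum w_i\le p(s)$.

At most $4\cdot2^n$ translates meet the index set of the family. The Cauchy–Schwarz inequality therefore gives
$$2^{-n}\sum_t\frac{Z_t^2}{M^2+Z_t}\ge\frac{Z^2}{4M^2+Z}.$$
Sum (3.4) over $t$, divide by $2^n$, and take $s=\frac14\log M$. We get

$$\tau(4M^2)\le\tfrac14\tau(M)+p\big(\tfrac14\log M\big)+\frac2{M\log M}. \tag{3.5}$$

With $M=2^J$, this reads $\tau_{2J+2}\le\frac14\tau_J+e_J$, where $\sum e_J<\infty$ by (3.3). The sequence $\tau_J$ is nonincreasing and at most one. Hence, for every $N$,
$$\sum_{J=1}^N\tau_J\le3+2\sum_{J=1}^N\tau_{2J+2}\le3+\frac12\sum_{J=1}^N\tau_J+2\sum_{J\ge1}e_J.$$
So the partial sums are bounded. ∎

**Lemma 3.4 :** *Let $J\ge1$. Let $Z_k$, $1\le k\le2^{5J}$, be sums of an admissible family over finite index sets, each of total weight at most one. Suppose that each index set lies to the right of the preceding one, at distance at least $2^J$. Then the mean $\bar Z$ of the $Z_k$ satisfies*

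$$E_B(\bar Z-4)_+\le4\tau_J+60\,\alpha(2^J).$$

**Proof :** Put $a=\alpha(2^J)$, $\xi_k=\min(Z_k,2^J)$ and $M_j=2^J(3/4)^j$. Then $E_B(Z_k-\xi_k)\le\tau_J$.

For a dyadic subinterval $I$ of $\{1,\dots,2^{5J}\}$, let $\bar\xi_I$ be the mean of the $\xi_k$ over $k\in I$, and let $R_I=(\bar\xi_I-3)_+$. By (3.1) and Markov's inequality,

$$\int_BR_I\,dx\le1,\qquad P(R_I(x)>0)\le\tfrac13. \tag{3.6}$$

Suppose $I$ has length $2^{j+1}$, and let $R',R''$ correspond to its halves. Then $R_I\le(R'+R'')/2$. Write $\psi=\psi_{3M_j/2}$. Since $\Phi_{M_{j+1}}(u/2)=\frac12\Phi_{3M_j/2}(u)$, parts (a) and (c) of Lemma 3.2 give

$$\Phi_{M_{j+1}}(R_I)\le\tfrac12[\Phi_{M_j}(R')+\Phi_{M_j}(R'')]-\tfrac16[\psi^2(R')+\psi^2(R'')]+\psi(R')\psi(R'').$$

By (3.6) and the Cauchy–Schwarz inequality, $(E\psi(R'))^2\le\frac13E\psi^2(R')$, and likewise for $R''$. Therefore
$$E\psi(R')\,E\psi(R'')\le\tfrac16E[\psi^2(R')+\psi^2(R'')].$$
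The integrals of $\psi^2(R')$ and $\psi^2(R'')$ over $B$ are at most one. The weights in Lemma 3.1 do not depend on $x$, so $\int_B\mathrm{cov}(\psi(R'),\psi(R''))\,dx\le8a$. Consequently

$$E_B\Phi_{M_{j+1}}(R_I)\le\tfrac12[E_B\Phi_{M_j}(R')+E_B\Phi_{M_j}(R'')]+8a.$$

At the leaves, $\Phi_{M_0}(R_{\{k\}})\le\xi_k^2/M_0\le2\psi_{M_0}^2(Z_k)$. By induction, the variable $R$ of the whole interval satisfies
$$E_B\Phi_{M_{5J}}(R)\le2\tau_J+40Ja.$$
Since $M_{5J}\le2^{-J}$, we have $(R-1)_+\le\Phi_{M_{5J}}(R)/(J\log2)$. Hence $E_B(R-1)_+\le3\tau_J+60a$. Adding the truncation error $\tau_J$ completes the proof. ∎

**Lemma 3.5 :** *Let $\{Y_i,i\ge1\}$ be admissible, with $W_n=\sum_{i\le n}w_i\to\infty$. Put $S_n=\sum_{i\le n}Y_i$. Then, for almost all $x\in B$,*
$$(S_n(x)-ES_n(x))/W_n\to0\quad\text{almost surely.}$$

**Proof :** Fix $n$ with $W_n\ge1$. Cut $\{1,\dots,n\}$, from left to right, into maximal intervals of weight at most one. Two adjacent intervals together have weight greater than one, so there are at most $2W_n+1$ intervals.

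Let $J=J(n)$ be the least positive integer with $2^{7J}\ge2W_n+1$. Then $2^{7J}\le384W_n$. Append one-point intervals with zero summands until there are $2^{7J}$ intervals. Sort the intervals into $2^J$ classes according to their rank modulo $2^J$. Divide each class into $2^J$ consecutive groups of $2^{5J}$ intervals.

Intervals of one class are at distance at least $2^J$, so Lemma 3.4 applies to each group. Write
$$2^{-7J}S_n=\eta+\zeta,$$
where $\eta$ and $\zeta$ are the averages, over all groups, of $\min(\bar Z,4)$ and $(\bar Z-4)_+$ respectively. By (I), the average of $\min(\bar Z,4)$ within one class has variance at most $4\cdot2^{-J}+16\alpha(2^J)$. By convexity, the same bound holds for $\mathrm{var}\,\eta(x)$. Also $E_B|\zeta-E\zeta|\le8\tau_J+120\alpha(2^J)$. The inequalities of Chebyshev and Markov now give, for every $\varepsilon>0$,

$$\int_BP(|S_n-ES_n|>\varepsilon W_n)\,dx\le C_\varepsilon\{\tau_J+\alpha(2^J)+2^{-J}\}. \tag{3.7}$$

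We conclude by monotonicity, as in Etemadi (1983). Fix $q>1$ and let $n_k$ be the first $n$ with $W_n\ge q^k$. Then $q^k\le W_{n_k}\le q^k+1$, so $J(n_k)$ takes each value a bounded number of times. By Lemma 3.3 and (2.2), the bounds (3.7) are summable along $n_k$. The Borel–Cantelli lemma on $\Omega\times B$ gives $(S_{n_k}-ES_{n_k})/W_{n_k}\to0$ almost everywhere.

For $n_k\le n\le n_{k+1}$, since $Y_i\ge0$ and $EY_i\le w_i$,
$$|S_n-ES_n|\le\max_{l=k,k+1}|S_{n_l}-ES_{n_l}|+W_{n_{k+1}}-W_{n_k}.$$
Thus $\limsup|S_n-ES_n|/W_n\le q-1$ almost everywhere. Let $q\downarrow1$ along a sequence and apply Fubini's theorem. ∎

**Proof of Theorem 3.1 :** The implications (A) ⇒ (B) and (D) ⇒ (E) are immediate. Both $f_n$ and $f$ are densities, so $\int|f_n-f|=2\int(f-f_n)_+$. Fubini's theorem and dominated convergence then give (A) ⇒ (D) and (B) ⇒ (E), as in Glick (1974). These four implications need neither (2.2) nor (3.0).

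*(E) ⇒ (C).* We use characteristic functions, following Devroye and Györfi (1985). Since $\int|f_n-f|\le2$, property (E) implies $\int|Ef_n-f|\to0$. The characteristic function of $Ef_n$ is $\hat f(t)\sum_{i\le n}h_i^d\hat K(h_it)/g(n)$. Fix $t\ne0$ with $\hat f(t)\ne0$. Then
$$\frac1{g(n)}\sum_{i=1}^nh_i^d\{1-\mathrm{Re}\,\hat K(h_it)\}\to0.$$
The function $h\mapsto1-\mathrm{Re}\,\hat K(ht)$ is continuous and positive on $(0,\infty)$, and it tends to one at infinity. It is therefore bounded away from zero on $[\varepsilon,\infty)$, and (C) follows.

*(C) ⇒ (A).* Let $x$ be a point at which (III) holds. Then (C) gives
$$Ef_n(x)=\frac1{g(n)}\sum_{i\le n}h_i^d\,K_{h_i}*f(x)\to f(x).$$

Take an integer $c\ge\max(1,\sup K)$ and a unit lattice cube. Let $B$ be the set of points of the cube at which $\sup_iK_{h_i}*f\le c$. By (III), countably many such sets cover almost all of $R^d$. On $B$, the family
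$$Y_i(x)=c^{-1}K\Big(\frac{x-X_i}{h_i}\Big)\mathbf 1(h_i\le1),\qquad w_i=h_i^d\,\mathbf 1(h_i\le1)$$
is admissible. By (C), $W_n/g(n)\to1$ and $W_n\to\infty$. Moreover,
$$|f_n(x)-Ef_n(x)|\le c\,\frac{|S_n(x)-ES_n(x)|}{g(n)}+\frac c{g(n)}\sum_{i\le n}h_i^d\,\mathbf 1(h_i>1).$$
Lemma 3.5 and (C) now give (A).

Finally, let $K$ be an arbitrary density. The proof of (D) ⇒ (E) ⇒ (C) is unchanged. Assume (C). Let $K'$ be a bounded density with compact support, and let $f_n'$ be the corresponding estimator. Then $\int|f_n-f_n'|\le\int|K-K'|$, which can be made arbitrarily small. Since (D) holds for $f_n'$, it holds for $f_n$. ∎

**Proof of Theorem 3.2 (i) :** The example uses long excursions, as do the renewal examples in Berbee (1987). Decreasing $a_n$ while keeping the series divergent, we may assume that $a_1\le1$ and $a_n\downarrow0$.

Let $\zeta_i$ be i.i.d., with
$$P(\zeta_i=2^l)=2^{-l}(a_{2^l}-a_{2^{l+1}})/8,\qquad l\ge0,$$
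and with the remaining mass at zero. Put $e(n)=E(\zeta_0-n)_+=\sum_{k\ge0}P(\zeta_0>n+k)$. Then
$$e(0)\le\tfrac18,\qquad e(n)\le\tfrac18a_n\quad(n\ge1),\qquad e(2^l)\ge\tfrac1{16}a_{2^{l+1}}.$$

Let $V_i=\sup_{k\ge0}(\zeta_{i-k}-k)$. Then $P(V_i>n)\le e(n)$ and $V_i=\max(V_{i-1}-1,\zeta_i)$. So $\{V_i\}$ is a stationary Markov chain on the nonnegative integers. Cut $[0,1]^d$ into consecutive slabs $Q_0,Q_1,\dots$, where $Q_v$ has volume $P(V_0=v)$. Draw $X_i$ uniformly from $Q_{V_i}$, independently given the chain. Since $X_i$ determines $V_i$, the process $\{X_i\}$ is stationary and Markov, and its marginal is uniform.

On the event $\{V_0\le n\}$, the variables $V_i$, $i\ge n$, do not change if all $\zeta_k$ with $k\le0$ are replaced by zero. So $(X_i)_{i\ge n}$ agrees with a sequence independent of $(X_i)_{i\le0}$, except on an event of probability at most $e(n)$. Hence $\alpha(n)\le2e(n)\le a_n$.

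For $l\ge1$, choose $T_l$ with $\sum_{k<T_l}P(\zeta_0>2^l+k)\ge a_{2^{l+1}}/32$. Choose increasing $t_l$ so that the intervals $(t_l-T_l,t_l+2^l]$ are disjoint sets of positive integers. The events
$$\{\zeta_{t_l-k}>2^l+k\},\qquad l\ge1,\quad0\le k<T_l,$$
are independent, and their probabilities have infinite sum. Thus, almost surely, $V_{t_l}>2^l$ for infinitely many $l$. For such $l$, all the $X_i$ with $t_l<i\le t_l+2^l$ lie in the slab $Q=[0,1]^d\setminus Q_0$, whose volume is at most $1/8$.

Put $h_i^d=1/l$ for $t_l<i\le t_l+2^l$, and $h_i^d=2^{-i}$ for all other $i$. Then $h_i\to0$ and $g(n)\to\infty$, so (C) holds. Also $2^l/l\sim g(t_l+2^l)/2$. Let $Q'$ be a $\delta$-neighbourhood of $Q$ with $\int_{Q'}f\le1/4$. Then $\limsup\int_{Q'}f_n\ge1/2$ almost surely. So (D) fails, and hence so does (A). ∎

**Proof of Theorem 3.2 (ii) :** We repeat values along renewal sequences with very long gaps, an idea akin to the urn of Hammond and Sheffield (2013). Below, $C$ denotes constants independent of $n$.

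*Step 1: the process.* Let $b_k=a_k/(4a_1)$. Let $\theta$ be a positive integer variable with $P(\theta=k\mid\theta\ge k)=b_k/k$, and put $F(k)=P(\theta>k)$. Then $F(k)\to0$, because $\sum b_k/k=\infty$. For $k\le n$ we have $b_k\le(n/k)^{1/4}b_n$. Since $b_j\le1/4$ for all $j$, we also have $F(k-1)\le C(n/k)^{1/4}F(n)$. It follows that

$$E[\theta;\theta\le n]\le Cnb_nF(n),\qquad E[\theta^{-1/2};\theta>n]\le2n^{-1/2}b_nF(n). \tag{3.8}$$

Let $\nu$ be the stationary renewal measure on sets $A$ of integers. That is, $\nu(i\in A)=1$, and given $i\in A$ the gaps on both sides of $i$ are independent copies of $\theta$. It is obtained by running the age chain under its invariant measure $(F(k))_{k\ge0}$. It is $\sigma$-finite and invariant under translations and reflections.

Take a Poisson process of pairs $(A,U)$ with intensity $\nu\otimes\lambda$, where $\lambda$ is the uniform law on $[0,1]^d$. Call $U$ the label of $A$. For each $i$, the number of pairs with $i\in A$ is Poisson with mean one. Choose one of them at random and let $X_i$ be its label. If there is none, let $X_i$ be a new uniform variable. These choices are made independently for different $i$. The process is stationary with uniform marginal.

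*Step 2: the mixing rate.* Let $H_-$ and $H_+$ be the subspaces of $L_2(\nu\otimes\lambda)$ formed by the functions of $(A\cap(-\infty,0],U)$ and of $(A\cap[n,\infty),U)$ respectively. Let $\kappa\le1$ be the supremum of $\langle u,v\rangle$ over unit vectors $u\in H_-$, $v\in H_+$.

Let $\xi$ and $\eta$ be square integrable functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$. Averaging out the auxiliary choices preserves their covariance and does not increase their variances. After this averaging, $T_k\xi\in H_-^{\otimes k}$ and $T_k\eta\in H_+^{\otimes k}$. Hence $|\langle T_k\xi,T_k\eta\rangle|\le\kappa^k\|T_k\xi\|\,\|T_k\eta\|$, and (IV) gives $\rho(n)\le\kappa$.

We bound $\kappa$ by Schur's test. Let $m=\lfloor n/3\rfloor$. For integers $0\le s\le m$ and $n-m\le t\le n$, put
$$y_s=\max(A\cap(-\infty,s]),\qquad z_t=\min(A\cap[t,\infty)),\qquad\phi=\{(n-y_s)/z_t\}^{1/2}.$$
Average the inequality $2|uv|\le u^2\phi+v^2/\phi$ over $s$ and $t$. The reflection $i\mapsto n-i$ exchanges the roles of the two terms. To obtain $\kappa\le Cb_n$, it is therefore enough to show that

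$$\frac1{m+1}\sum_tE_\nu\big[z_t^{-1/2}\,\big|\,A\cap(-\infty,s]\big]\le Cb_n\Delta^{-1/2},\qquad\Delta=n-y_s. \tag{3.9}$$

Write $y=y_s$. Under this conditioning, the gap after $y$ has the law of $\theta$ given $\theta>s-y$, and the later gaps are independent copies of $\theta$. We split (3.9) according to the position of the point of $A$ preceding $z_t$.

First suppose that this point is $y$. The successor of $y$ equals a given $z\ge2n/3$ with probability at most $b_{z-y}/(z-y)$. Here $z-y\ge n/3$, so $b_{z-y}\le Cb_n$. Also $z-y=z+\Delta-n\ge(z+\Delta)/4$. This case contributes at most
$$Cb_n\sum_{z\ge1}\frac{z^{-1/2}}{z+\Delta}\le Cb_n\Delta^{-1/2}.$$

Otherwise the preceding point lies in $(s,n)$. The conditional probability that $A$ meets $(s,n)$ is at most
$$\min\{1,n/(s-y+1)\}\le(2n/\Delta)^{1/2}.$$
Each point of $A$ in $(s,n)$ is the last one there with probability at least $F(n)$. So the expected number of such points is at most $(2n/\Delta)^{1/2}/F(n)$. A gap of length $\theta$ following one of them ends at $z_t$ for at most $\min(\theta,m+1)$ values of $t$, and then $z_t\ge\max(\theta,2n/3)$. By (3.8), the expected contribution of each point is at most
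$$Cn^{-3/2}E[\theta;\theta\le n]+E[\theta^{-1/2};\theta>n]\le Cn^{-1/2}b_nF(n).$$
Multiplying by the expected number of points gives $Cb_n\Delta^{-1/2}$. This proves (3.9), so $\rho(n)=O(a_n)$.

*Step 3: inconsistency.* The expected number of sets $A$ that meet a given block of $N$ consecutive integers is $\ell(N)=\sum_{k<N}F(k)=o(N)$. Cut the positive integers into consecutive blocks of lengths $N_l$, $l\ge1$, with $N_{l+1}\ge4N_l$ and $\ell(N_l)\le4^{-l}N_l$. On block $l$, use the bandwidth $h$ given by $h^d=2^l/N_l$. The bandwidths are nonincreasing and tend to zero. At the last index $n$ of block $l$ we have $g(n)=2^{l+1}-2$. So (C) holds.

Choose $r$ with $\int_{|x|\le r}K\ge1/2$. Let $O_l$ be the union of the closed balls of radius $rh$ centred at the labels of the sets that meet block $l$. Its expected volume is at most $Cr^d2^{-l}$, so $E\int_{O_l}f\to0$. On the other hand, each $X_i$ in the block is one of these centres with probability $1-e^{-1}$. Hence, at the last index $n$ of the block,
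$$E\int_{O_l}f_n\ge(1-e^{-1})/4.$$
Thus $E\int|f_n-f|$ does not tend to zero. Since $\int|f_n-f|\le2$, property (E) fails. Each of (A), (B) and (D) implies (E), so they fail as well. ∎
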